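# Order-Optimal Active Target Tracking with Limited Speed and Communication in Multi-Robot Teams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how accurately $N$ robots can track a moving target when every robot needs its own estimate. The robots move on the boundary of a convex environment without overtaking. They measure noisy distances to a Gaussian random walk confined to the central region, and their messages travel one hop per time step. We determine the smallest team-averaged mean-square error over all control laws, triggering policies and estimators, up to a factor that depends only on the aspect ratio of the environment. The result covers every team size, speed, message rate and communication reach, and every noise level up to the size of the environment. The lower bound holds for the exact nonlinear model. A fixed timetable with messages of two real numbers attains it.

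For unit noise, a large environment and unrestricted messages between adjacent robots, the optimal error has three regimes. As the angular speed $\omega\le1$ increases, its order is $N^{2/5}$, then $N^{3/10}\omega^{-1/10}$, then $1/\omega$. Free choice of partners gives constant error. This confirms, in a quantitative form, a conjecture of Zhou and Tokekar. At intermediate speeds, an oscillating formation beats every strategy that stays near the uniform configuration by a power of $N$.

*Note to Practitioners*—Nearby range sensors see a target from almost the same direction. A robot must therefore obtain the missing coordinate by moving, or by waiting for data from far away while the target moves on. We compute the cost of this wait. For large teams of slow robots, choosing distant partners helps much more than communicating more often. Our results are scaling laws, and their constants have not been optimized.

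## I. Introduction

Zhou and Tokekar [1] study robots that track a target from the boundary of a convex environment. Each robot communicates with its two neighbors and steers toward the uniform configuration, which maximizes the determinant of the Fisher information [2]. A self-triggered rule decides when to communicate, and covariance intersection fuses the estimates. Their aim is to save messages without losing accuracy. Their analysis treats a known, stationary target. For a mobile target they give simulations and an experiment, and they conjecture that the choice of communication partners is crucial.

This leaves the underlying question open: what accuracy is possible with a given speed and message budget, and which strategy achieves it? The question is difficult because motion, communication and estimation interact. Robots can move in response to their data, and even their silence can carry information.

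Theorem 1 answers the question up to constant factors, for a random-walk target that stays away from the boundary and robots that keep their cyclic order. The table shows one special case. The noise equals the target's step size, the environment has radius at least of order $N^{1/5}$, messages are unrestricted, and $\omega\le1$ is the robot speed divided by that radius.

| Partners | Speed | Optimal error | Optimal motion |
|---|---|---|---|
| two neighbors | $\omega\le N^{-1}$ | $N^{2/5}$ | stand still |
| two neighbors | $N^{-1}\le\omega\le N^{-1/3}$ | $N^{3/10}\omega^{-1/10}$ | pass a gap through the team |
| two neighbors | $\omega\ge N^{-1/3}$ | $1/\omega$ | sweep, with no messages |
| freely chosen | any | $1$ | stand still |

Within this model we draw three conclusions.

1. *The choice of partners matters more than the trigger.* No adaptive triggering policy improves on a fixed timetable by more than a constant factor. Changing partners can gain a power of $N$.
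2. *The uniform configuration can be suboptimal by a power of $N$.* This happens at intermediate speeds, and also for static robots with limited communication range.
3. *Covariance intersection is also suboptimal.* On the linearized uniform ring with unit noise, its reported variance is $\Omega(N)$ for all weights, and its true error is $\Omega(N)$ for fixed symmetric weights. The same links allow error $O(N^{2/5})$.

Section II reviews related work and Section III states the main result. Section IV gives the algorithm and Section V the lower bound. Section VI treats covariance intersection and limited range, and Section VII concludes.

## II. Related Work

Martínez and Bullo [2] introduced the boundary-tracking scenario. The triggering rule of [1] adapts that of Nowzari and Cortés [3]. Zhou and Roumeliotis [4] optimize the next move of range sensors, and Mostofi et al. [5] trade sensing against link quality. Shames et al. [6] show that one moving range sensor can localize a slowly drifting target; our sweep uses the same principle. These works analyze particular designs and do not give matching bounds over all decentralized strategies.

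For one sensor that observes a Wiener process directly, optimal sampling under a rate limit is understood [7], [8]. For networks, Bamieh et al. [9] prove scaling limits for local linear feedback. Finite propagation speed is commonly described by a cone of dependence [10], and we use that device. Srivastava and Dames [11] relate tracking error to the age of information through a first-order kinetic theory and simulations, for robots that observe the target's position directly. With range sensors, the useful age must itself be derived from the geometry.

Covariance intersection [12] yields stable distributed filters [13], whose steady state is characterized by Qian et al. [14]. We compare it with the best estimator on the same links.

We use two standard tools: squaring ranges to cancel their nonlinear term [15], and Le Cam's two-point method [16]. The new ingredients are a data-dependent rotation of the target's path, a bound on how much parallax ordered robots can generate, and a motion that attains this bound.

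## III. Problem Formulation

**Environment and target.** Let $\mathcal Q$ be a compact convex set with $B(0,\rho)\subset\mathcal Q\subset \overline B(0,\kappa\rho)$ and $\rho\ge100$. Its perimeter $L$ lies in $[2\pi\rho,2\pi\kappa\rho]$. Let $\gamma:\mathbb R\to\partial\mathcal Q$ be the counterclockwise arclength parametrization. Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$, and $\asymp$ denotes equality up to such constants.

The target moves in $S=[-\rho/4,\rho/4]^2$. It starts uniformly in $S$ and follows
$$o(t)=F\big(o(t-1)+\xi(t)\big),$$
where the $\xi(t)$ are independent $\mathcal N(0,I)$ vectors and $F$ reflects each coordinate into $S$. The unit of length is thus the target's step size. Each $o(t)$ is uniform on $S$. Given $o(s)$, the point $o(t)$ has the law of $F(o(s)+\xi(s+1)+\dots+\xi(t))$. Since $F$ is 1-Lipschitz,
$$\mathbb E|o(t)-o(s)|^2\le2|t-s|.\tag{1}$$
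For $y\in S$ and $p\in\partial\mathcal Q$ we have $\rho/2\le|y-p|\le2\kappa\rho$.

**Robots.** There are $N\ge2$ robots, at positions $p_i(t)=\gamma(x_i(t))$, with
$$x_1\le\dots\le x_N\le x_1+L,\qquad |x_i(t+1)-x_i(t)|\le v.$$
The order constraint is the one imposed in [1]. Put $\omega=v/\rho$. Robot $i$ measures
$$z_i(t)=|o(t)-p_i(t)|+\eta_i(t),$$
with independent $\mathcal N(0,\sigma^2)$ noises and $0<\sigma\le\rho$.

**Strategies.** In step $t$, a robot receives the messages sent to it in step $t-1$ and takes its reading. It then outputs an estimate $\hat o_i(t)$, sends messages, and chooses its next position. Each decision is an arbitrary measurable function of its past readings, its received messages and a shared random seed. The speed bound must hold for every input, and the order constraint almost surely. Robots know $\mathcal Q$, the parameters, their indices, their own positions and the time. The designer chooses the initial positions.

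Messages may have any size and have one recipient each. Two parameters restrict them.

- The *reach* $h\in\{1,\dots,N\}$: a robot may address those within $h$ places of it in the cyclic order. The case $h=1$ is that of [1], and $h=N$ is free choice.
- The *rate* $\lambda\ge0$: the expected number of messages in $T$ steps is at most $(\lambda+o(1))NT$.

This class includes time-triggered, self-triggered and event-triggered policies. Define
$$\mathrm{Err}=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\mathbb E|\hat o_i(t)-o(t)|^2,$$
and let $\mathrm{Err}^*$ be its infimum over all strategies.

**Main result.** For an integer $k\ge1$, put
$$n_k=\min\{N,2hk\},\qquad \mu_k=\min\Big\{k,\ \max\big\{1,\sqrt{\omega kN/n_k}\big\}\Big\},$$
and define $J(k)$ by the following table.

| $J(k)$ | $\lambda k<1$ | $\lambda k\ge1$ |
|---|---|---|
| $\omega k<1$ | $0$ | $k\,n_k\,(n_k/N)^2\,\mu_k$ |
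| $\omega k\ge1$ | $k$ | $k\,n_k$ |

Informally, $J(k)/\sigma^2$ is the information that a typical robot can collect in $k$ steps about the worst direction. It can hear from about $n_k$ robots, which typically span an angle of order $n_k/N$. The factor $\mu_k$ is the gain from changing the formation. Meanwhile the target moves a squared distance of order $k$. The two effects balance at
$$k^*=\min\{k\ge1:\ kJ(k)\ge\sigma^2\},\qquad\min\emptyset=\infty.$$

**Theorem 1.** *For all parameters as above,*
$$\mathrm{Err}^*\asymp\min\{\rho^2,k^*\}.$$
*The upper bound is attained by a strategy whose motion and message times are fixed in advance and whose messages contain two real numbers.*

The theorem follows from Propositions 1 and 2 below. We first evaluate it, with the convention $1/0=\infty$.

**Corollary 1.** *Let $\sigma=1$ and $\omega\le1$.*

(a) *If $h=1$ and $g=\min\{N^{2/5},N^{3/10}\omega^{-1/10}\}$, then*
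$$\mathrm{Err}^*\asymp\min\big\{\rho^2,\ 1/\omega,\ \max\{1/\lambda,\ g\}\big\}.$$

(b) *If $h=N$, then $\mathrm{Err}^*\asymp\min\{\rho^2,\ 1/\omega,\ 1+1/\lambda\}$.*

(c) *If $v=0$ and $\lambda\ge1$, then $\mathrm{Err}^*\asymp\min\{\rho^2,\ 1+(N^2/h^3)^{1/5}\}$.*

*Proof.* The condition $kJ(k)\ge1$ holds for all $k\ge1/\omega$. For smaller $k$, it is equivalent to $k\ge1/\lambda$ together with $k^2n_k^3\mu_k\ge N^2$. This gives (b) and (c).

For $h=1$, the last inequality has a threshold of order $\max\{g,N^{1/3}\}$. If $g<N^{1/3}$, then $\omega>N^{-1/3}$ and hence $1/\omega\le g$. So the term $N^{1/3}$ can be dropped. ∎

## IV. Order-Optimal Tracking Algorithm

If $k^*\ge\rho^2$, the robots stand still and output the origin, with error at most $\rho^2$. Otherwise, fix
$$k=k^*,\qquad n=n_k\ge2,\qquad\Delta=\frac{\rho}{20N}.$$
The robots are divided into *cells* of consecutive indices. They repeat a cycle of $20k$ steps, consisting of a motion phase, an exchange phase and idle time.

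### A. Control Law

**Sweep ($\omega k\ge1$).** Robot $i$ has home position $x_i=i\Delta$. All robots record $k$ readings at home, advance by $\rho/20$ in $k$ steps, record $k$ more readings, and return in $k$ steps. The speed is $\rho/(20k)\le v$. Each rear reading is paired with one front reading of the same robot.

If $\lambda k<1$, each robot is its own cell. Otherwise the cells have between $n$ and $2n$ members.

**Abacus ($\omega k<1$).** Here $\lambda k\ge1$, since $J(k)>0$. The idea is that several cells take turns using one large gap. Put
$$M=\lfloor\mu_k\rfloor,\qquad D=Mn\Delta,\qquad d=\lceil k/M\rceil\le 2k/M.$$
Since $\omega k<1$, we have $M\le\sqrt{N/n}$, and so $Mn\le N$. Split the team into $\lfloor N/(Mn)\rfloor$ *racks* of between $Mn$ and $2Mn$ consecutive robots. Split each rack into $M$ cells of between $n$ and $2n$ robots. Robot $i$ in rack number $a$ has home position $i\Delta+(a-1)D$, so each rack has room to advance by $D$.

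In every rack, the cells act one at a time from front to back. A cell with $m$ members performs three stages of $d$ steps each:

1. Its leading $\lfloor m/2\rfloor$ robots advance by $D$.
2. The cell stands still and records readings.
3. Its remaining robots advance by $D$.

After the last cell has acted, the whole rack returns home in $d$ steps. If $M=1$, all moves are omitted. The readings of stage 2 are paired at equal times, matching the rear $\lfloor m/2\rfloor$ robots in order with the leading $\lfloor m/2\rfloor$.

If $M\ge2$, then $M^2\le\omega kN/n$. Hence $D\le vk/(20M)\le vd$, and the speed bound holds. The motion phase lasts $(3M+1)d\le8k$ steps.

In both motions, the robots stay in the arc $\gamma([0,\rho/10])$ and keep an arclength gap of at least $\Delta$.

### B. Triggering Policy

For a reading $z$ taken at $p$, define
$$w=z^2-\sigma^2-|p|^2.$$
Each cell needs two numbers: the sum of $w$ over its rear readings and the sum over its front readings.

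Let $j_0$ be the first index in the cell, and make $\max\{j-h,j_0\}$ the parent of each other member $j$. The cell has at most $4hk$ members, so this tree has depth at most $4k$.

**Algorithm 1** (one cycle, for each robot)

1. Perform the sweep or abacus motion, accumulating the two sums.
2. After hearing from all children, send the subtree's sums to the parent.
3. When the totals are known, forward them to the children.
4. Compute the estimate of Lemma 2, and hold it until the next totals arrive.

Steps 2 and 3 take at most $8k$ time steps and use fewer than two messages per robot on average. If $\lambda k\ge1$, the rate is at most $1/(10k)\le\lambda$. If $\lambda k<1$, no messages are sent.

### C. Error Analysis

Write $y\times y'$ for the planar cross product. The following lemma is proved in the Appendix.

**Lemma 1.** *Let $p=\gamma(x)$ and $p'=\gamma(x+b)$ with $0<b\le\rho/10$. Then $|p'-p|\ge b/(2\kappa^2)$, and*
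$$(p'-p)\times(y-p)\ge0.4\,\rho\,|p'-p|\quad\text{for all }y\in S.$$

**Lemma 2 (Triangulation).** *Consider $r$ disjoint pairs of readings, taken at predetermined places in an arc of length $\rho/10$ and at predetermined times in $[t-\tau,t]$. In each pair, let the front place lead the rear place by arclength at least $b$. Assume that every pair is simultaneous, or that $b\ge\rho/20$. Then the two sums of $w$ determine an estimate $\hat o$ with*
$$\mathbb E|\hat o-o(t)|^2\le C\Big(\tau+\frac{\sigma^2\rho^2}{rb^2}\Big).$$

*Proof.* Let $p_m,p_m'$ be the places of pair $m$. Let $\bar p$, $e$ and $\ell$ be the averages over $m$ of $p_m$, $p_m'-p_m$ and $|p_m'-p_m|$, respectively. Since $|\bar p-p_m|\le\rho/10$, averaging Lemma 1 gives
$$e\times(y-\bar p)\ge0.3\rho\ell\qquad(y\in S).\tag{2}$$
As $|y-\bar p|\le2\kappa\rho$, it follows that $\ell\ge|e|\ge c\ell\ge cb$. Define
$$\Phi(y)=\Big(\frac{|y|^2-2\langle\bar p,y\rangle}{\rho},\ \frac{\langle e,y\rangle}{|e|}\Big).$$
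For $y,y'\in S$ we have $\Phi(y)-\Phi(y')=G(y-y')$, where the matrix $G$ has rows $(y+y'-2\bar p)/\rho$ and $e/|e|$. By (2) at the midpoint of $y$ and $y'$, $|\det G|\ge0.6$. Also $\|G\|\le C$. Therefore
$$|\Phi(y)-\Phi(y')|\ge c|y-y'|.\tag{3}$$

Let $\bar w$ and $\bar w'$ be the averages of $w$ over the rear and front readings. Put
$$Y=\Big(\frac{\bar w}{\rho},\ \frac{\bar w-\bar w'}{2|e|}\Big),$$
and let $\hat o$ minimize $|\Phi(y)-Y|$ over $S$. By (3), $|\hat o-o(t)|\le C|Y-\Phi(o(t))|$.

A reading at place $p$ and time $s$ satisfies
$$w=|o(s)|^2-2\langle p,o(s)\rangle+\zeta,\qquad\zeta=2|o(s)-p|\eta+\eta^2-\sigma^2.$$
Given the target's path, the variables $\zeta$ are independent and centered. Their variance is at most $C\rho^2\sigma^2$, because $\sigma\le\rho$. They contribute at most $C\sigma^2\rho^2/(rb^2)$ to $\mathbb E|Y-\Phi(o(t))|^2$.

It remains to bound the effect of replacing each $o(s)$ by $o(t)$. We use (1) and Minkowski's inequality. The map $y\mapsto|y|^2-2\langle p,y\rangle$ is $C\rho$-Lipschitz on $S$. So the mean-square effect is at most $C\tau$ on the first coordinate, and at most $C\tau\rho^2/b^2$ on the second. This suffices when $b\ge\rho/20$.

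For simultaneous pairs, the terms $|o(s)|^2$ cancel in the second coordinate. What remains is the average of $\langle p_m'-p_m,o(s_m)-o(t)\rangle/|e|$, where $s_m$ is the time of pair $m$. Its mean square is at most $2\tau\ell^2/|e|^2\le C\tau$. ∎

**Proposition 1.** *After the first cycle, Algorithm 1 has error at most $Ck^*$ at every robot and every time.*

*Proof.* The readings in use are at most $\tau=40k$ steps old. For the sweep, $r\ge J(k)$ and $b=\rho/20$.

For the abacus, the pairs are simultaneous and $r\ge\lfloor n/2\rfloor d\ge nk/(3M)$. The separation is at least $\lfloor n/2\rfloor\Delta$ if $M=1$, and at least $D$ otherwise. We may therefore take $b=Mn\Delta/3$, which gives
$$rb^2/\rho^2\ge c\,kn^3M/N^2\ge cJ(k).$$
In both cases Lemma 2 bounds the error by $C(k+\sigma^2/J(k))\le Ck$. ∎

When $h=N$ and $\sigma=1$, one fixed partner is enough. Place robot $i$ at $i\Delta$. Every $\lceil1/\lambda\rceil$ steps, let it receive a reading from a robot whose index differs by $\lfloor N/2\rfloor$. Lemma 2 with $r=1$ gives error $O(1+1/\lambda)$.

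## V. Lower Bound for All Strategies

### A. Rotating the Target's Path

Rotating the target about a robot does not change that robot's reading. The difficulty is that the robot's position depends on earlier readings. We handle this by holding all readings fixed, so that the rotation becomes a volume-preserving change of variables.

Fix a window of $k$ steps and renumber them $1,\dots,k$. Let $\mathcal H$ be the entire history through step $0$, including the target and the seed. A *local experiment* consists of

- readings $z_j(s)=|o(s)-q_j(s)|+\eta_j(s)$, for $1\le s\le k$ and $j$ in a finite set determined by $\mathcal H$ and $s$;
- *pivots* $a(1),\dots,a(k)\in\partial\mathcal Q$;
- an estimate $\hat o$ that is a function of $\mathcal H$ and the readings.

The places $q_j(s)\in\partial\mathcal Q$ and the pivot $a(s)$ must be functions of $\mathcal H$ and the experiment's readings before step $s$. Define
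$$W=\frac{k}{\rho^2}\Big(\sum_{s=2}^k|a(s)-a(s-1)|^2+\frac1{\sigma^2}\sum_{s,j}|q_j(s)-a(s)|^2\Big).$$

**Lemma 3 (Rotation).** *Let $1\le k\le\rho^2/8192$, $B\ge1$ and $\epsilon=1/(128\kappa\sqrt{1+B})$. Every local experiment satisfies*
$$\mathbb P\big(|\hat o-o(k)|\ge\epsilon\sqrt k/8\big)\ge\tfrac13\big(\tfrac18-\mathbb P(W>B)\big).$$

*Proof.* Let $R_s$ be the rotation by the angle $\epsilon s/(\rho\sqrt k)$. Put $o'(0)=o(0)$ and
$$o'(s)=a(s)+R_s\big(o(s)-a(s)\big).$$
Since $\rho/2\le|o(s)-a(s)|\le2\kappa\rho$,
$$|o'(s)-o(s)|\le2\kappa\epsilon\sqrt k\le\rho/16,\qquad|o'(k)-o(k)|\ge\epsilon\sqrt k/4.\tag{4}$$

*Change in the increments.* We have $o'(s)-o'(s-1)=R_s(o(s)-o(s-1))+\nu(s)$, where
$$\nu(s)=(R_s-R_{s-1})\big(o(s-1)-a(s)\big)+(I-R_{s-1})\big(a(s)-a(s-1)\big).$$
The second term is absent for $s=1$. Hence
$$\sum_s|\nu(s)|^2\le8\kappa^2\epsilon^2+\frac{2\epsilon^2k}{\rho^2}\sum_{s\ge2}|a(s)-a(s-1)|^2.$$

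*Change in the ranges.* Let $\delta_j(s)=|o'(s)-q_j(s)|-|o(s)-q_j(s)|$. Because $|o'-a|=|o-a|$,
$$|o'-q_j|^2-|o-q_j|^2=-2\langle o'-o,\ q_j-a\rangle.$$
Dividing by $|o'-q_j|+|o-q_j|\ge\rho/2$ gives $|\delta_j(s)|\le8\kappa\epsilon\sqrt k\,|q_j(s)-a(s)|/\rho$. Thus
$$V:=\sum_s|\nu(s)|^2+\sigma^{-2}\sum_{s,j}\delta_j(s)^2\le64\kappa^2\epsilon^2(1+W).$$
In particular, $V\le1/256$ whenever $W\le B$.

*A good event.* Define
$$X=-\sum_s\langle R_s\xi(s),\nu(s)\rangle+\sigma^{-2}\sum_{s,j}\eta_j(s)\delta_j(s).$$
Reveal $\xi(s)$ before the noises of step $s$. Then $X$ is the final value of a martingale with predictable quadratic variation $V$. Stop this martingale just before its variation would exceed $1/256$. Chebyshev's inequality gives
$$\mathbb P(|X|\ge1/4,\ W\le B)\le1/16.$$

Let $\mathcal G$ be the event that
$$o(0)\in\tfrac12S,\qquad\max_{s\le k}|\xi(1)+\dots+\xi(s)|\le\rho/16,\qquad W\le B,\qquad|X|<1/4.$$
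The first condition has probability $1/4$. By Kolmogorov's inequality, the second fails with probability at most $512k/\rho^2\le1/16$. Therefore $\mathbb P(\mathcal G)\ge1/8-\mathbb P(W>B)$. On $\mathcal G$ there is no reflection, and by (4) the path $o'$ also stays in $S$.

*Change of variables.* Let $Z$ denote all the readings. Given $\mathcal H$, the outcomes without reflection have the sub-probability density
$$f(o,Z)=\prod_s\varphi\big(o(s)-o(s-1)\big)\prod_{s,j}\varphi_\sigma\big(z_j(s)-|o(s)-q_j(s)|\big)$$
on paths in $S$. Here $\varphi$ and $\varphi_\sigma$ are the densities of $\xi$ and $\eta$.

Fixing $Z$ fixes all places and pivots, as well as $\hat o$. So $(o,Z)\mapsto(o',Z)$ is a bijection that preserves Lebesgue measure and leaves $\hat o$ unchanged. On $\mathcal G$,
$$\log\frac{f(o',Z)}{f(o,Z)}=X-\frac V2>-\log2.$$
Let $\mathcal B$ be the error event in the statement. By (4), the map sends $\mathcal G\setminus\mathcal B$ into $\mathcal B$. Hence $\mathbb P(\mathcal G\setminus\mathcal B)\le2\mathbb P(\mathcal B)$, and so $\mathbb P(\mathcal G)\le3\mathbb P(\mathcal B)$. ∎

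### B. The Parallax of an Ordered Team

Extend the indices by $x_{i+N}=x_i+L$, and put $U_i(s)=x_{i+n}(s)-x_{i-n}(s)$.

**Lemma 4 (Parallax).** *Fix $n\ge1$ and any admissible motion over $k$ steps. All but at most $N/16$ indices $i$ satisfy*
$$\sum_{s=1}^kU_i(s)^2\le C\rho^2k\,(n/N)^2\min\Big\{k,\ \max\big\{1,\sqrt{\omega kN/n}\big\}\Big\}.$$

*Proof.* By the order constraint, $U_i\ge0$ and $\sum_{i=1}^NU_i(s)=2nL$. So all but at most $N/16$ indices satisfy
$$\sum_sU_i(s)\le A:=32nkL/N.$$
Fix such an index and let $U^*=\max_sU_i(s)$. The value of $U_i$ changes by at most $2v$ per step. It is therefore at least $U^*/2$ during at least $\min\{k,U^*/(4v)\}$ steps of the window. Consequently,
$$U^*\le\min\big\{A,\ \max\{2A/k,\sqrt{8vA}\}\big\}.$$
Now use $\sum_sU_i(s)^2\le U^*A$ and $L\le2\pi\kappa\rho$. ∎

### C. Completing the Proof

**Proposition 2.** *Every strategy has $\mathrm{Err}\ge c\min\{\rho^2,k^*\}$.*

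*Proof.* Put
$$K=\min\{k^*-1,\lfloor\rho^2\rfloor\},\qquad k=\max\{1,\lfloor K/10^4\rfloor\}.$$
Then $k\le\rho^2/8192$ and $k\ge c\min\{\rho^2,k^*\}$. For each robot $i$ and time $t\ge k$, consider the window of $k$ steps ending at $t$. It suffices to show that $|\hat o_i(t)-o(t)|\ge c\sqrt k$ with probability at least $c$, on average over $i$ and $t$.

If $k=1$, the estimate depends only on $\mathcal H$ and the robot's own reading. Take its position as the pivot. Then $W=0$ and Lemma 3 applies. From now on assume $k\ge2$, so that
$$k\le K/10^4,\qquad KJ(K)<\sigma^2.$$

**Case 1: $\lambda K<1$.** Consider a copy of robot $i$ that has the same history and noises but receives no message during the window. Its readings form a local experiment.

- If $\omega K<1$, take the copy's position as the pivot. Then $W\le k^2\omega^2\le1$.
- If $\omega K\ge1$, take a fixed pivot. Since $J(K)=K$, we get $W\le4\kappa^2k^2/\sigma^2\le4\kappa^2$.

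By Lemma 3, the copy's error is at least $c\sqrt k$ with probability at least $1/24$. The real robot agrees with the copy unless it receives a message. Each message falls in at most $k$ windows of its recipient. So the average probability of disagreement is at most $\lambda k+o(1)\le10^{-4}+o(1)$. This settles the case, whatever meaning the strategy gives to silence.

**Case 2: $\lambda K\ge1$.** Let the experiment contain the readings $z_j(s)$ for all $j$ within $h(k-s)$ places of $i$.

By induction on $s$, what robot $j$ knows at step $s$ is a function of $\mathcal H$ and of the readings $z_m(u)$ with $1\le u\le s$ and $m$ within $h(s-u)$ places of $j$. This includes its knowledge of which messages were not sent. It follows that each place in the experiment is determined by $\mathcal H$ and earlier readings in the experiment. The estimate of robot $i$ is also determined by the experiment. So this is a local experiment, and it has at most $n=n_K$ readings per step.

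If $\omega K\ge1$, a fixed pivot gives $W\le4\kappa^2k^2n/\sigma^2\le4\kappa^2$, and Lemma 3 applies.

If $\omega K<1$, take $a(s)=p_i(s)$. Every robot in the experiment is within $n$ places of $i$, so $|q_j(s)-a(s)|\le U_i(s)$. By Lemma 4, in every realization all but $N/16$ indices satisfy
$$W\le k^2\omega^2+\frac{kn}{\sigma^2\rho^2}\sum_sU_i(s)^2\le1+\frac{C\,KJ(K)}{\sigma^2}\le1+C=:B.$$
The average of $\mathbb P(W>B)$ over $i$ is thus at most $1/16$. Lemma 3 gives an average error probability of at least $1/48$. ∎

**Corollary 2.** *Suppose a strategy always keeps $x_{i+1}-x_i\le\Gamma L/N$ for all $i$. Then Proposition 2 holds with $\mu_k$ replaced by $1$ in the definition of $k^*$, and with $c$ depending also on $\Gamma$.*

*Proof.* Replace Lemma 4 by the bound $U_i(s)\le2n\Gamma L/N$. ∎

The uniform configuration around any point of $S$ satisfies this condition with $\Gamma=8\kappa^2$ (see the Appendix). For example, let $\sigma=h=1$, $\lambda=2$, $\omega=N^{-2/5}$ and $\rho^2\ge N^{2/5}$. Every strategy with bounded $\Gamma$ then has error $\Omega(N^{2/5})$, whereas $\mathrm{Err}^*\asymp N^{17/50}$. This does not contradict [2], whose criterion measures the information available to a fusion center.

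## VI. Practical Extensions

### A. Covariance Intersection

In this subsection only, we use the linearized model. There are $N\ge5$ static robots, with unit bearing vectors $u_j$ at angles $j\theta$, where $\theta=2\pi/N$. The target is an unreflected random walk, and $z_j=\langle u_j,o\rangle+\eta_j$.

Each robot keeps an estimate and an information matrix $\Omega_j$. With $\Omega_j^-=\Omega_j(t)(I+\Omega_j(t))^{-1}$, covariance intersection with a one-step delay is
$$\Omega_i(t+1)=\sum_jw_{ij}\Omega_j^-+\sigma^{-2}u_iu_i^\top,$$
$$\Omega_i(t+1)\,\hat o_i(t+1)=\sum_jw_{ij}\Omega_j^-\hat o_j(t)+\sigma^{-2}u_iz_i(t+1).$$
The weights are nonnegative, sum to one over $j$, and vanish unless $j\in\{i-1,i,i+1\}$. A triggering policy sets some of them to zero.

**Theorem 2.** *In this model, for every $\sigma>0$:*

(a) *For any positive definite initial matrices and any weights, even time-varying and data-dependent ones, the reported covariance satisfies*
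$$\liminf_{t\to\infty}\operatorname{tr}\Omega_i(t)^{-1}\ge1/\sin\theta\ge N/(2\pi).$$

(b) *For fixed weights $w_{i,i\pm1}=w\in(0,1/2]$, consider the steady-state filter reached from $\Omega_j(0)=0$. Its true mean-square error is at least $(1-\sin\theta)^2/(2\sin\theta)\sim N/(4\pi)$.*

*Proof.* (a) Let $s(t)=\max_j\langle u_j^\perp,\Omega_j(t)u_j^\perp\rangle$. Apply the identity
$$x^\top\Omega_j^-x=\min_y\big(|x-y|^2+y^\top\Omega_jy\big)$$
with $x=u_i^\perp$, restricting $y$ to multiples of $u_j^\perp$. For $j\in\{i-1,i,i+1\}$, the result is at most $\psi(s(t))$, where
$$\psi(s)=\sin^2\theta+\frac{s}{1+s}\cos^2\theta.$$
The robot's own reading adds nothing in direction $u_i^\perp$. So $s(t+1)\le\psi(s(t))$.

The map $\psi$ is increasing, fixes $\sin\theta$, and satisfies $\psi(s)<s$ for $s>\sin\theta$. Hence $\limsup s(t)\le\sin\theta$. Finally, $\operatorname{tr}\Omega_i^{-1}\ge1/s(t)$ by the Cauchy–Schwarz inequality.

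(b) The iteration from zero is monotone and bounded, so it converges. By symmetry, its limit has eigenvectors $u_j$ and $u_j^\perp$, with eigenvalues $r,s>0$ that do not depend on $j$. By the proof of (a), $s\le\sin\theta$.

The errors are linear in the independent noises. After $m$ updates, an increment $\xi$ contributes
$$\alpha_m\langle\xi,u_j\rangle u_j+\beta_m\langle\xi,u_j^\perp\rangle u_j^\perp$$
to the error of robot $j$, where $\alpha_0=\beta_0=1$. With $\chi=2w\sin^2\theta\le\sin^2\theta$, the filter equations give
$$r\alpha_{m+1}=\frac{(1-\chi)r}{1+r}\alpha_m+\frac{\chi s}{1+s}\beta_m,\qquad s\beta_{m+1}=\frac{\chi r}{1+r}\alpha_m+\frac{(1-\chi)s}{1+s}\beta_m.$$
All terms are nonnegative. Therefore
$$\beta_{m+1}\ge\frac{1-\sin^2\theta}{1+\sin\theta}\,\beta_m=(1-\sin\theta)\beta_m.$$
The mean-square error is at least $\sum_{m\ge1}\beta_m^2$, which gives the claim. ∎

The same formation and links allow a much smaller error. Let $\sigma=1$, let $N$ be large, and form cells of between $2m$ and $4m$ robots, where $m=\lceil N^{2/5}\rceil$. Average the readings of each half of a cell over the same $m$ steps. This measures the time-averaged target position along two directions an angle of order $m/N$ apart, each with noise variance $O(m^{-2})$. After the exchange of Section IV-B, solving the two equations gives error $O(m+N^2/m^4)=O(N^{2/5})$.

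### B. Limited Communication Range

We return to the nonlinear model and replace the reach $h$ by a range $r_c>0$. A robot may address any other robot, but the message is delivered only if the two are within distance $r_c$ when it is sent. Messages used to discover neighbors count toward $\lambda$. Define
$$\beta_k=\min\Big\{1,\ \frac{r_c\min\{k,N\}+vk}{\rho}\Big\}.$$

**Theorem 3.** *In this model, Theorem 1 holds with $J(k)=kN\beta_k^2$ when $\lambda k\ge1$, and with $J(k)$ unchanged when $\lambda k<1$.*

*Proof. Upper bound.* Let $k=k^*<\rho^2$. If $\lambda k<1$, use the sweep without messages. Otherwise, treat the team as a single cell and pair simultaneous readings from its rear and front halves.

- If $vk\ge r_c\min\{k,N\}$, space the robots equally on an arc of length $\min\{r_c,\rho/20\}$. The front half advances by $\min\{vk,\rho/20\}$ in $k$ steps, waits $k$ steps while the team records, and returns. The sums are then exchanged through robot 1.
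- Otherwise, keep the robots static with spacing $\min\{\rho/10,\ r_c\min\{k,N\}\}/N$, and record for $k$ steps. Robots within $\lfloor N/\min\{k,N\}\rfloor$ places of each other are in range. So the tree of Section IV-B has depth at most $2k$.

With a cycle of $20k$ steps, both strategies respect the rate $\lambda$. In both, $r\ge kN/3$ and $b\ge\rho\beta_k/40$. Lemma 2 gives error at most $Ck$.

*Lower bound.* Choose $K$ and $k$ as in Proposition 2. The case $k=1$ and Case 1 are unchanged, so let $\lambda K\ge1$. If $\omega K\ge1$, use all readings and a fixed pivot. Then $W\le4\kappa^2k^2N/\sigma^2\le4\kappa^2$.

If $\omega K<1$, put $R=r_c\min\{k,N\}+2vk$. From step 1 on, delete all robots that were farther than $R$ from robot $i$ at step 0. Keep the same noises and the messages already sent. We claim that this does not change what robot $i$ knows by step $k$.

Suppose that a remaining robot's knowledge first changes at step $s$. Its position at step $s-1$ is the same in both systems. In at least one system, it was then within $r_c$ of a robot that was deleted or whose knowledge had already changed.

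If robot $i$ were affected, tracing back would give a chain of distinct robots from a deleted robot to $i$, with strictly increasing times of first change. The chain has at most $\min\{k,N\}$ links, each of length at most $r_c$. The motion between links totals at most $vk$, and robot $i$ itself moves at most $vk$. So the deleted robot started within $R$ of robot $i$, a contradiction.

The reduced system is therefore a local experiment that produces the true estimate of robot $i$. Take $a(s)=p_i(s)$. Then
$$|q_j(s)-a(s)|\le\min\{R+2vk,\ 2\kappa\rho\}\le4\kappa\rho\beta_K,$$
and so $W\le1+16\kappa^2KJ(K)/\sigma^2\le1+16\kappa^2$. Lemma 3 completes the proof. ∎

As an example, take $r_c=L/N$, the range that [1] gives as sufficient for reaching the uniform configuration. Let $v=0$, $\sigma=\lambda=1$ and $\rho^2\ge N^{2/5}$. Theorem 3 gives $\mathrm{Err}^*\asymp N^{1/4}$, attained by gathering the team on a short arc. A team spaced equally around the whole boundary has reach $O(1)$ by the Appendix. By Corollary 1(c), its error is $\Omega(N^{2/5})$.

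## VII. Discussion and Conclusion

We have determined the order of the optimal error for decentralized range-only tracking from a convex boundary, with communication limited either by index or by distance. The error has the order of the shortest time in which a typical robot can gather enough parallax to resolve the target's motion over that time. A message rate of order the reciprocal of this time is sufficient. Further messages and adaptive triggers can improve only the constant.

The results have several limits. The constants are not sharp, so the theorems do not rank strategies for a team of six robots. The target is a random walk that stays away from the boundary. The algorithms use labeled robots and a common clock, and Theorem 2 concerns the linearized filter. Lemma 4 relies on the order constraint, and we leave open the optimal error for reach-limited robots that may overtake one another.

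## Appendix: Geometry of the Boundary

At almost every boundary point, the polar angle of $\gamma(x)$ has derivative equal to the distance from the origin to the tangent line, divided by $|\gamma(x)|^2$. By convexity, that distance lies between $\rho$ and $|\gamma(x)|$. So the derivative lies in $[1/(\kappa^2\rho),\,1/\rho]$.

Two consequences are used above. First, boundary points whose shorter connecting arc has length $b$ are at distance at least $cb$. Second, the same calculation about a point of $S$ gives a derivative of at least $1/(8\kappa^2\rho)$. A uniform configuration around that point therefore has gaps at most $16\pi\kappa^2\rho/N\le8\kappa^2L/N$.

*Proof of Lemma 1.* The polar angle $\phi$ from $p$ to $p'$ lies in $[b/(\kappa^2\rho),\,1/10]$. Hence $|p'-p|\ge\rho\sin\phi\ge b/(2\kappa^2)$. Also $p\times p'>0$, so the origin lies to the left of the directed line from $p$ to $p'$.

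Points of the segment $pp'$ are within $\rho/10$ of $p$, so they have norm at least $0.9\rho$. By convexity, the other points of the line are not interior to $\mathcal Q$, so they have norm at least $\rho$. Every $y\in S$ has $|y|\le\rho/2$. It therefore lies to the left of the line, at distance at least $0.4\rho$. ∎
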